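\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the optimality of loss-carry-forward taxation and general draw-down closure for L\'evy risk processes\\ when the owners can exit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang (2019) optimize the rate of a loss-carry-forward tax collected until a given general draw-down time. We ask whether this tax system and this stopping rule are themselves optimal. An insurer's surplus is driven by a spectrally negative L\'evy process with finite mean and a $C^1$ scale function. An authority commits to arbitrary adapted taxes, dividends and a closure time, and maximizes the expected discounted tax net of a solvency cost. The owners may leave at any time with a fixed share of the surplus above a margin. We assume that the margin covers the low surplus levels at which the company is a net liability, and that it lies below the efficient payout barrier. For an explicit set of initial surplus levels, we prove that a loss-carry-forward tax stopped at a general draw-down time is optimal, and we find the tax rate, the draw-down function and the optimal return function. If the L\'evy tail is log-convex and the solvency cost is an affine penalty at ruin, the problem is solved for every initial surplus above the margin. In that case, starting below the barrier, the optimal policy is unique until the barrier is reached.
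\end{abstract}

\section{Introduction}

Loss-carry-forward taxation entered risk theory with Albrecher and Hipp (2007). Under this system an insurer pays a fraction of its income as tax while its surplus is at a record high, and pays nothing until past losses have been recovered. The literature that concerns us has three parts: (1) identities for a given tax; (2) optimization of the tax rate; and (3) the replacement of ruin by a draw-down time.

For (1), the spectrally negative L\'evy model was treated by Albrecher et al.\ (2008) with a constant rate and by Kyprianou and Zhou (2009) with a general rate. For (2), Wang and Hu (2012) maximized the expected discounted tax until ruin over rates in a prescribed interval $[\gamma_1,\gamma_2]$. The widest class of tax controls that we know of is that of Al Ghanim et al.\ (2024), who allow adapted rates in such an interval, together with bailouts. For (3), see Avram et al.\ (2017), Wang and Zhou (2018) and Li et al.\ (2019). Avram and Goreac (2019) optimize a dividend barrier together with a non-decreasing draw-down function, and find that in the L\'evy case a constant level is best. Wang and Zhang (2019) combine (2) and (3) in order to balance taxation against solvency. For a given draw-down function, and under a sign condition, their optimal rate takes only the values $\gamma_1$ and $\gamma_2$.

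In the taxation problems above, the form of the tax and the bounds on its rate are imposed in advance, as is any stopping rule. The optimal rate then sits on the bounds. So these results do not say why tax should be collected only at record highs, how high it should be, or which draw-down function should be used.

We address these questions by removing all three restrictions. The authority may collect any amount at any time and may close the company at any stopping time. It bears the cost of insolvency. In place of bounds on the rate it faces an economic constraint: at surplus $u$ the owners can leave with $\rho(u-k)^+$, and they must be willing to stay. Throughout, the L\'evy process has finite mean and its $q$-scale function $W$ is $C^1$. We also impose Assumption~\ref{ass}, which says roughly that $k$ covers the low surplus levels at which the company is a net liability and lies below the efficient payout barrier $b$. The results are as follows.

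\begin{itemize}
\item[(a)] For an explicit non-empty set of initial surplus levels in $(k,b]$, a loss-carry-forward tax stopped at a general draw-down time is optimal among all admissible policies (Theorem~\ref{thm1}). No shape condition on the L\'evy measure is needed. Thus both ingredients of the model of Wang and Zhang (2019) are obtained as conclusions. The optimal draw-down function $\xi$ is explicit and is \emph{non-increasing}.

\item[(b)] If an explicit function $\chi$ is strictly increasing up to $b$, this set is all of $(k,b]$, and the optimal policy is unique until $b$ is reached (Theorem~\ref{thm2}). After a possible tax holiday, the rate at a record surplus $y<b$ is
\begin{equation}\label{intro}
1-(y-k)\,\frac{W'(y-\xi(y))}{W(y-\xi(y))}\in(0,1).
\end{equation}

\item[(c)] The condition in (b) holds for log-convex L\'evy tails with an affine penalty at ruin. It also holds for non-increasing L\'evy densities when the affine penalty covers the deficit. In these cases the problem is solved for every initial surplus above $k$ (Theorem~\ref{thm3}).
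\end{itemize}

The closest earlier result is due to Ekstr\"om et al.\ (2022). They study a Brownian de Finetti problem with a competitor who may or may not exist and who can seize the surplus. The extraction rule in their Nash equilibrium is \eqref{intro} with $k=0$ and $\xi\equiv0$, and it comes from the same indifference condition as ours. What is new here is optimality among all policies under an exit constraint, uniqueness, the treatment of jumps and of non-monotone $\chi$, and the emergence of the draw-down function.

Several ideas come from the economics of limited commitment. Payments to the party who can leave are postponed in Thomas and Worrall (1994) and Albuquerque and Hopenhayn (2004). Contracts driven by a running maximum appear in Grochulski and Zhang (2011). Our upper bound uses a cumulative multiplier for the exit constraint, as in Marcet and Marimon (2019) and Miao and Zhang (2015). In a different model, with private information, D\'avila and H\'ebert (2023) derive a tax on payouts as the optimal corporate tax. Without the exit constraint, our problem is de Finetti's problem with a penalty and a liquidation option. For problems of that type see Loeffen and Renaud (2010), Avram et al.\ (2015) and Xu et al.\ (2026).

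Section 2 states the problem. Section 3 computes the expected payments of a general policy and introduces the barrier $b$. Section 4 gives the verification result, and Section 5 constructs the optimal policy. Examples and numerical values follow in Sections 6 and 7. The longer proofs are in the Appendix.

\section{Mathematical formulation of the problem}

Let $X$ be a spectrally negative L\'evy process with non-monotone paths and $X_0=x>0$. It is a L\'evy process with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions and may carry extra randomness. We assume a finite mean $\mu$, so that the Laplace exponent is
\[
\psi(\lambda)=\mu\lambda+\tfrac12\sigma^2\lambda^2+\int_{(0,\infty)}(\e^{-\lambda r}-1+\lambda r)\,\Pi(\dd r).
\]
Put $\Pi_1(u)=\Pi(u,\infty)$, $\Pi_2(u)=\int_u^\infty\Pi_1(r)\dd r$, $\bar X_t=\sup_{s\le t}X_s$, $S_t=\bar X_t-x$ and $\eta_s=\inf\{t:S_t>s\}$.

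A \emph{policy} is a triple $\pi=(T,D,\tau)$. The closure time $\tau$ is a stopping time. The cumulative tax $T$ and the cumulative dividends $D$ are adapted, non-decreasing, right-continuous and constant after $\tau$, with $T_{0-}=D_{0-}=0$. Set $L_t=T_t+D_t$ for $t<\tau$ and $L_\tau=L_{\tau-}$. On $[0,\tau]$ the surplus and its record are
\[
U_t=X_t-L_t,\qquad \bar U_t=x\vee\sup_{s\le t}U_s .
\]
We require that $U_t>0$ for $t<\tau$, and that what is left at closure is distributed: $\Delta T_\tau+\Delta D_\tau=U_\tau^+$ on $\{\tau<\infty\}$. In particular $T+D\le\bar X$. For $y\ge x$ let $\tau_y^+=\inf\{t<\tau:U_t>y\}$, with $\inf\emptyset=\infty$. Since $U$ has no upward jumps, it equals $y$ at $\tau_y^+$ when this time is finite. Discounted quantities at an infinite time are zero.

Fix $q>0$ and a continuous solvency cost rate $c:(0,\infty)\to[0,\infty)$. The returns of the authority and of the owners are
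\[
R_\pi=\E\Big[\int_{[0,\tau]}\e^{-qt}\dd T_t-\int_0^\tau \e^{-qt}c(U_t)\dd t\Big],\qquad
w_\pi=\E\int_{[0,\tau]}\e^{-qt}\dd D_t .
\]
For instance, suppose that when a claim leaves a deficit, the authority pays $\kappa_0$ plus $\kappa_1$ times the deficit. By the compensation formula, this affine penalty corresponds to
\begin{equation}\label{affine}
c=\kappa_0\Pi_1+\kappa_1\Pi_2,\qquad \kappa_0,\kappa_1\ge0 .
\end{equation}

At any time the owners can wind up the company and keep
\[
\ell(u)=\rho(u-k)^+,\qquad 0<\rho\le1,\quad k\ge0,
\]
where $u$ is the current surplus. The margin $k$ has to be left behind, for example to run off the liabilities. A policy is \emph{admissible} if its expected discounted solvency cost is finite, $w_\pi\ge\ell(x)$, and for every stopping time $\zeta$,
\begin{equation}\label{part}
\E\Big[\int_{(\zeta,\tau]}\e^{-q(t-\zeta)}\dd D_t\,\Big|\,\mathcal F_\zeta\Big]\ge\ell(U_\zeta)\quad\text{on }\{\zeta<\tau\}.
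\end{equation}
We seek the optimal return function
\[
V(x)=\sup\{R_\pi:\pi\text{ admissible}\}
\]
and a policy that attains it. An actual exit is a closure at which the owners receive $\ell(U_\tau)$, so it needs no separate treatment. Any tax code to which the owners respond optimally produces a policy satisfying \eqref{part}, because exit is one of their options. Conversely, the owners gain nothing by leaving an admissible policy. The authority is assumed to commit to its policy and to be able to forbid unscheduled dividends.

The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\lambda)-q)$ for large $\lambda$. We assume that $X$ has unbounded variation or that $\Pi$ has no atoms. Equivalently, $W\in C^1(0,\infty)$. The following facts can be found in Kuznetsov et al.\ (2012). The function $\nu=W'/W$ is positive and non-increasing. In the bounded variation case $W(0)>0$. Otherwise $W(0)=0$ and $\nu(0+)=\infty$. Moreover,
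\begin{equation}\label{W0}
W'(0+)=\begin{cases}(q+\Pi_1(0+))W(0)^2,&\sigma=0\text{ and }\Pi\text{ finite},\\ 2/\sigma^2\in(0,\infty],&\text{otherwise}.\end{cases}
\end{equation}
If $X$ starts at $u\in(z,y]$ and $\zeta$ is its first exit time from $[z,y]$, then
\begin{equation}\label{exit}
\E_u[\e^{-q\zeta};X_\zeta=y]=W(u-z)/W(y-z).
\end{equation}
We also use the draw-down identity of Li et al.\ (2019), which is Proposition 1 of Wang and Zhang (2019) with zero tax. For continuous $d:[0,\infty)\to(0,\infty)$,
\begin{equation}\label{dd}
\E\big[\e^{-q\eta_s};\ \bar X_t-X_t<d(S_t)\text{ for all }t\le\eta_s\big]=\exp\Big\{-\int_0^s\nu(d(r))\dd r\Big\}.
\end{equation}
It does not matter here whether the lower level must be reached or passed. With unbounded variation, $X$ passes below a level as soon as it reaches it. With bounded variation, it almost surely jumps strictly below the level, since it does not creep downwards and $\Pi$ has no atoms.

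\section{Expected accumulated payments and the efficient barrier}

We first need a Dynkin formula that holds for every policy. Derivatives are right derivatives, and we write
\[
\int \phi_t(U)\circ\dd L_t=\int\phi_t(U_t)\dd L^c_t+\sum_t\int_0^{\Delta L_t}\phi_t(U_t+r)\dd r .
\]

\begin{lemma}\label{dynkin}
Let $z,A\ge0$, with $A=0$ if $z>0$. Let $g$ be continuous on $(0,\infty)$ and integrable on $(z,z+1)$, and put $F(u)=AW(u)+\int_z^\infty W(u-r)g(r)\dd r$. Suppose that $F'\ge0$ on $(0,N]$, where $N\ge x$. For any policy and any stopping time $\zeta\le\tau\wedge\tau_N^+$,
\begin{equation}\label{dyn}
\E[\e^{-q\zeta}F(U_\zeta)]=F(x)+\E\int_0^\zeta \e^{-qt}g(U_t)\ind_{\{U_t\ge z\}}\dd t-\E\int_{[0,\zeta]}\e^{-qt}F'(U)\circ\dd L_t
\end{equation}
with all terms finite, provided that one of the following holds:
\begin{itemize}
\item the first expectation on the right converges absolutely;
\item $g$ is bounded below on $(0,N]$ and the second expectation on the right is finite.
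\end{itemize}
\end{lemma}

\begin{proof}See Appendix A.1.\end{proof}

Define
\[
\alpha(u)=\mu-qu+\Pi_2(u),\qquad f(u)=\alpha(u)-c(u),\qquad u>0 .
\]
The next result shows that $f(u)$ is the rate at which the company creates value for the two parties together.

\begin{proposition}\label{account}
For every admissible policy, $\E\int_0^\tau\e^{-qt}|f(U_t)|\dd t<\infty$ and
\[
R_\pi+w_\pi=x+\E\int_0^\tau \e^{-qt}f(U_t)\dd t .
\]
\end{proposition}

\begin{proof}
The Laplace transform of $\alpha$ is $(\psi(\lambda)-q)/\lambda^2-\sigma^2/2$. Hence
\begin{equation}\label{uplus}
u^+=\tfrac12\sigma^2W(u)+\int_0^\infty W(u-r)\alpha(r)\dd r .
\end{equation}
Apply Lemma~\ref{dynkin} to $F(u)=u^+$ at $\tau\wedge\tau_N^+$ and let $N\to\infty$. This is justified because $L,U\le\bar X$ and $\alpha(U)\ge\mu-q\bar X$. We obtain
\[
\E\int_{[0,\tau]}\e^{-qt}\dd(T+D)_t=x+\E\int_0^\tau\e^{-qt}\alpha(U_t)\dd t,
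\]
with an absolutely convergent right side. Now subtract the solvency cost.
\end{proof}

Suppose that there is a level $z_0\ge0$ such that
\begin{equation}\label{sign}
f<0\text{ on }(0,z_0),\qquad f>0\text{ on a right neighbourhood of }z_0 .
\end{equation}
Below $z_0$ the company is a net liability. If $c=0$ and $\mu>0$, then \eqref{sign} holds with $z_0=0$. For $\theta\ge0$ put
\[
z(\theta)=\min\Big\{z\in[0,z_0]:\int_z^{z_0}|f(r)|\dd r\le\theta\Big\},\qquad A_\theta=\Big(\theta-\int_0^{z_0}|f(r)|\dd r\Big)^+ .
\]
The function $z(\cdot)$ is continuous and non-increasing, and it is strictly decreasing while positive. Define
\begin{align}
G_\theta(u)&=A_\theta W(u)-\int_{z(\theta)}^\infty W(u-r)f(r)\dd r\label{G1}\\
&=G_0(u)+\int_0^\theta W(u-z(\vartheta))\dd\vartheta .\label{G2}
\end{align}
The second form follows by a change of variable. If $z_0=0$, the integral in \eqref{G1} converges because $0<f\le\alpha$ near zero. For $u>0$,
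\begin{equation}\label{Gprime}
G_\theta'(u)=A_\theta W'(u)-\ind_{\{u\ge z(\theta)\}}\Big[W(0)f(u)+\int_{z(\theta)}^uW'(u-r)f(r)\dd r\Big].
\end{equation}
This is non-decreasing and right-continuous in $\theta$, and it is positive for $u\in(z(\theta),z_0]$. For $u>z_0$, \eqref{G2} shows that it is jointly continuous and increases strictly to infinity with $\theta$. Therefore
\[
\chi(y)=\min\{\theta\ge0:G'_\theta(y)\ge0\},\qquad y>z_0,
\]
is continuous. By \eqref{sign}, it is positive near $z_0$. It plays the role of the barrier influence function of Avram et al.\ (2015). Its running maximum and its record set are
\[
\bar\chi(y)=\sup_{z_0<u\le y}\chi(u),\qquad B=\{y>z_0:\chi(y)=\bar\chi(y)\}.
\]
For $y\in B$ we have $G'_{\chi(y)}(y)=0$. Moreover,
\begin{equation}\label{mono}
\theta\ge\bar\chi(y)\ \Longrightarrow\ G_\theta\text{ is non-decreasing on }(-\infty,y]\text{ and positive on }(z(\theta),y].
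\end{equation}
When $z_0=0$, positivity follows from $G_\theta(u)\ge W(u)(\theta-\int_0^u|f(r)|\dd r)$ for small $u$.

\begin{assumption}\label{ass}
Condition \eqref{sign} holds, $k\ge z_0$, and $\bar\chi(k+)<\sup_y\chi(y)$.
\end{assumption}

This assumption is in force from now on. Its last part says that the exit option has value below the efficient barrier, which we now define.

\begin{lemma}\label{barrier}
For $y\in B$,
\begin{equation}\label{maxpr}
f(y)\ge\int_{[0,y]}\big(q+\Pi_1(y-r)\big)\,G_{\chi(y)}(\dd r)>0 .
\end{equation}
The function $\chi$ has a smallest maximizer $b$, and $k<b<\infty$. Furthermore $u\nu(u)<1$ for $0<u\le b$.
\end{lemma}

\begin{proof}See Appendix A.2.\end{proof}

Since $\nu$ is non-increasing, it follows that
\begin{equation}\label{elast}
(u-k)\,\nu(u-z)<1,\qquad 0\le z\le k<u\le b .
\end{equation}
In particular, $\ell(u)/W(u-z)$ is increasing on $(k,b]$ for each $z\in[0,k]$.

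\section{Upper bound and verification arguments}

Let $k<x\le b$. For $k<y\le b$ put
\[
I(y)=\int_y^b\frac{W\big(u-z(\bar\chi(u))\big)}{\ell(u)}\,\dd\bar\chi(u).
\]
The measure $-\dd I$ has no atoms and is carried by $B$. It will be the multiplier of the constraint \eqref{part} at the times $\tau_y^+$.

Let $a=x$ if $I(x)<1$. Otherwise let $a$ be the largest root of $I(y)=1$. In the second case $a\in B$, because $I$ is locally constant off $B$. Our candidates for the draw-down function and the optimal return are
\begin{equation}\label{cand}
\xi(y)=z\big(\bar\chi(y\vee a)\big),\qquad v(x)=x+G_{\bar\chi(a)}(x)-(1-I(a))\,\ell(x).
\end{equation}
The function $\xi$ is continuous and non-increasing, with values in $[0,z_0]$.

For an admissible policy, write $\Theta_t=\bar\chi(\bar U_t\vee a)$ and $p(y)=\E[\e^{-q\tau_y^+}]$, and define five losses:
\begin{align*}
\Delta_1&=\E\int_0^\tau\e^{-qt}|f(U_t)|\ind_{\{U_t<\xi(\bar U_t)\}}\dd t,&
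\Delta_2&=\E\big[\e^{-q\tau}G_{\Theta_\tau}(U_\tau)\big],\\
\Delta_3&=\E\int_{[0,\tau]}\e^{-qt}G'_{\Theta_t}(U)\circ\dd L_t,&
\Delta_4&=\int_a^b\big(w_\pi-p(y)\ell(y)\big)(-\dd I(y)),\\
\Delta_5&=(1-I(a))\,(w_\pi-\ell(x)).
\end{align*}
The first three come from closing too late, closing too early, and paying out at the wrong level. They are non-negative by \eqref{mono}. The last two come from leaving the owners more than they need. They are non-negative by admissibility, since \eqref{part} at $\tau_y^+$ gives $w_\pi\ge p(y)\ell(y)$.

\begin{proposition}[Verification]\label{verif}
Let $k<x\le b$. Every admissible policy satisfies
\[
R_\pi\le v(x)-(\Delta_1+\Delta_2+\Delta_3+\Delta_4+\Delta_5),
\]
with equality if $U$ is bounded above by a constant. In particular $V(x)\le v(x)$.
\end{proposition}

\begin{proof}See Appendix A.3.\end{proof}

\section{Characterizing the optimal tax and draw-down function}

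Let $k<x\le b$ and suppose that $a\in B$. We construct an admissible policy for which all five losses vanish. The owners will receive nothing until the surplus reaches $b$. The tax is chosen so that their claim on later dividends is worth exactly $\ell(y)$ when a level $y\in B\cap[a,b]$ is first reached.

Write $\nu_\xi(y)=\nu(y-\xi(y))$ and
\[
K(y)=\log\ell(y)-\int_x^y\nu_\xi(u)\dd u,\qquad x\le y\le b .
\]
By \eqref{elast}, $K'>0$. For $u\in[a,b]$ let $\hat u$ be the largest point of the closed set $B\cap[a,u]$. Define
\[
m(y)=\int_a^b\ind_{\{\hat u<y\}}\frac{K'(u)}{\nu_\xi(\hat u)}\dd u,\qquad Q(y)=y-x+m(y),\qquad x\le y\le b .
\]
Here $m(y)$ will be the tax paid before the surplus first reaches $y$, and $Q(y)$ the pre-tax profit needed to get there. The measure $\dd m$ is carried by $B\cap[a,b)$. The function $Q$ is left-continuous, and its inverse
\[
Y(s)=\max\{y\in[x,b]:Q(y)\le s\},\qquad s\ge0,
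\]
is non-decreasing and $1$-Lipschitz. Put $s^*=Q(b)$ and $\beta=\ell(b)\nu_\xi(b)$. By \eqref{elast}, $0<\beta<1$.

The policy $\pi^*$ is defined before closure by
\begin{equation}\label{policy}
T_t=\int_0^t\gamma(S_r)\dd\bar X_r,\qquad \gamma(s)=1-Y'(s)-\beta\ind_{\{s>s^*\}}\in[0,1],\qquad D_t=\beta(S_t-s^*)^+ .
\end{equation}
This is a loss-carry-forward tax of the form used by Kyprianou and Zhou (2009), with the rate $1$ permitted. It gives $U=X-\bar X+Y(S)$ and $\bar U=Y(S)\le b$. The company is closed at the general draw-down time
\begin{equation}\label{closure}
\tau_\xi=\inf\{t\ge0:U_t\le\xi(\bar U_t)\},
\end{equation}
and the authority takes what is left.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{ass} holds, that $k<x\le b$, and that $x\in B$ or $I(x)\ge1$. Then $V(x)=v(x)$, and the policy \eqref{policy}--\eqref{closure} is optimal among all admissible policies. At each $y\in B\cap[a,b]$ with $\xi(y)>0$, the draw-down function is determined by
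\begin{equation}\label{xieq}
W(0)f(y)+\int_{\xi(y)}^yW'(y-r)f(r)\dd r=0,\qquad \xi(y)<z_0 .
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis ensures $a\in B$. Equation \eqref{xieq} is $G'_{\chi(y)}(y)=0$.

\emph{The owners' return.} By \eqref{dd},
\[
P(s):=\E[\e^{-q\eta_s};\eta_s<\tau_\xi]=\exp\Big\{-\int_0^s\nu_\xi(Y(r))\dd r\Big\}.
\]
A change of variable gives, for $x\le y\le b$,
\[
-\log P(Q(y))=\int_{[x,y)}\nu_\xi\,\dd Q=\int_x^y\nu_\xi(u)\dd u+\int_a^b\ind_{\{\hat u<y\}}K'(u)\dd u .
\]
The last integral is at least $K(y)-K(a)$, because $\hat u\le u$ and $K'>0$. Equality holds for $y\in B\cap[a,b]$, since then $\hat u<y$ if and only if $u<y$. Thus
\begin{equation}\label{key}
P(Q(y))\,\ell(y)\le \e^{K(a)},\quad\text{with equality for }y\in B\cap[a,b].
\end{equation}
On $\{\eta_s<\tau_\xi\}$, the value at time $\eta_s$ of the future dividends is
\[
h(s)=\frac{\beta}{P(s)}\int_{s\vee s^*}^\infty P(r)\dd r=\frac{\ell(b)P(s\vee s^*)}{P(s)} .
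\]
For $s\ge s^*$ this equals $\ell(b)$. For $s<s^*$ it equals $\e^{K(a)}/P(s)$, by \eqref{key} at $y=b$. Since $Q(Y(s))\le s$, \eqref{key} yields $h(s)\ge\ell(Y(s))$ for all $s$. Also $w_{\pi^*}=h(0)=\e^{K(a)}\ge\ell(x)$.

\emph{Admissibility.} Let $\zeta$ be a stopping time and put $y=\bar U_\zeta$ on $\{\zeta<\tau_\xi\}$. By the strong Markov property and \eqref{exit}, the left side of \eqref{part} is
\[
\frac{W(U_\zeta-\xi(y))}{W(y-\xi(y))}\,h(S_\zeta)\ \ge\ \frac{W(U_\zeta-\xi(y))}{W(y-\xi(y))}\,\ell(y)\ \ge\ \ell(U_\zeta).
\]
The last inequality is trivial if $U_\zeta\le k$, and follows from \eqref{elast} otherwise.

If $\xi(b)>0$, then $c(U)$ is bounded before closure. If $\xi(b)=0$, then $f$ is integrable at zero, and so is $c=\alpha-f$. In that case apply Lemma~\ref{dynkin} with $g=c$ and $z=A=0$. The last term of \eqref{dyn} is finite because $L$ is continuous and grows only when $U\in[x,b]$. So the expected solvency cost is finite in both cases.

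\emph{The losses vanish.} Clearly $\Delta_1=0$. The function $G_\theta$ vanishes below $z(\theta)$, and also at $z(\theta)$ when $W(0)=0$. When $W(0)>0$, the surplus at closure is almost surely strictly below $\xi(\bar U)$. Hence $\Delta_2=0$. The process $L$ is continuous and grows only when $U=\bar U\in B\cap[a,b]$. There $G'_\Theta(U)=0$, so $\Delta_3=0$. For $y<b$ we have $p(y)=P(Q(y+))$, which equals $P(Q(y))$ outside a countable set. So \eqref{key} gives $\Delta_4=0$. Finally, either $I(a)=1$, or $a=x$ and $w_{\pi^*}=\ell(x)$. Hence $\Delta_5=0$, and Proposition~\ref{verif} completes the proof.
\end{proof}

If $B$ has a gap in $[a,b]$, the optimal tax takes all new profit for a while at the lower end of the gap, and takes nothing inside it. If there are no gaps, the rate has a simple form and the loss-carry-forward structure is forced.

\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{ass} holds and that $\chi$ is strictly increasing on $(z_0,b]$. Then Theorem~\ref{thm1} applies to every $x\in(k,b]$. Before closure, $\dd T_t=\gamma^*(\bar U_t)\dd\bar X_t$ under $\pi^*$, where
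\begin{equation}\label{rate}
\gamma^*(y)=\begin{cases}0,&y<a,\\ 1-(y-k)\,\nu(y-\xi(y)),&a\le y<b,\\ 1-\rho(b-k)\,\nu(b-\xi(b)),&y=b.\end{cases}
\end{equation}
If $x<b$, every optimal policy has almost surely the same tax, dividends and closure time as $\pi^*$ until $\bar U$ first reaches $b$.
\end{theorem}

\begin{proof}
Here $B\supset(z_0,b]$ and $\hat u=u$. So $Q'(y)=1/((y-k)\nu_\xi(y))$ on $(a,b)$, which gives \eqref{rate}. Uniqueness is proved in Appendix A.4.
\end{proof}

\begin{theorem}\label{thm3}
Suppose that Assumption~\ref{ass} and one of the following conditions hold:
\begin{itemize}
\item[(i)] $\Pi_1$ is positive and log-convex, and $c$ has the form \eqref{affine};
\item[(ii)] $\Pi_1$ and $c-\Pi_2$ are convex.
\end{itemize}
Then $\chi$ is strictly increasing on $(z_0,b]$, so Theorem~\ref{thm2} applies. For $x>b$,
\[
V(x)=V(b)+(1-\rho)(x-b).
\]
This value is attained by paying a dividend $\rho(x-b)$ and a tax $(1-\rho)(x-b)$ at time zero, and then following $\pi^*$ from $b$.
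\end{theorem}

\begin{proof}See Appendix A.5.\end{proof}

Condition (i) is the tail condition of Loeffen and Renaud (2010). It covers all non-zero completely monotone L\'evy densities. Condition (ii) covers Brownian motion with any convex cost. It also covers every non-increasing L\'evy density with the cost \eqref{affine} and $\kappa_1\ge1$.

\begin{remark}
Wang and Zhang (2019) argue for increasing draw-down functions on practical grounds. In the present problem the closure level falls as the record rises. A company with a higher record is allowed to rebuild a larger buffer before it pays tax again. Its recovery is therefore worth more, and the authority waits longer before closing it.
\end{remark}

\begin{remark}
We have not treated $k<z_0$ or $x\le k$. For a general L\'evy measure, we obtain only the bound $V(x)\le v(x)$ when $x\in(k,b]\setminus B$ and $I(x)<1$, and we make no claim for $x>b$. We do not claim uniqueness after $b$ is reached.
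\end{remark}

\section{Examples}

\begin{example}[No solvency cost and free exit]\label{ex1}
Let $c=0$, $\mu>0$ and $\ell(u)=u^+$. Then $z_0=0$ and $\xi\equiv0$. By \eqref{uplus}, $G_\theta(u)=(\theta+\sigma^2/2)W(u)-u^+$, so
\[
\chi(y)=\big(1/W'(y)-\sigma^2/2\big)^+ .
\]
Assumption~\ref{ass} reduces to $\inf W'<W'(0+)$. The level $b$ is the smallest minimizer of $W'$, an optimal barrier level in de Finetti's problem. If $X$ is a Brownian motion or has a log-convex L\'evy tail, the optimal rate on $[a,b]$ is
\[
\gamma^*(y)=1-\frac{yW'(y)}{W(y)},
\]
that is, one minus the elasticity of the scale function.
\end{example}

\begin{example}[A fixed cost of insolvency]
Suppose that Assumption~\ref{ass} and condition (i) hold, with $\kappa_0>0$ and $\int_0^1r\,\Pi(\dd r)=\infty$. Then $f$ is not integrable at zero. Hence $z_0>0$ and $z(\theta)>0$ for all $\theta$. The optimal draw-down function is positive and strictly decreasing on $[a,b]$. By Theorem~\ref{thm2}, if $k<x<b$ then every optimal policy uses this non-constant closure level until $b$ is reached.
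\end{example}

\begin{example}[A cost of capital shortfall]
Let $X$ be a Brownian motion with drift $\mu>0$, and let $c(u)=\kappa(u_0-u)^+$ with $\kappa>q$ and $\mu/\kappa<u_0<\mu/q$. Then
\[
f(u)=(\kappa-q)(u-z_0)\ \text{ for }u\le u_0,\qquad z_0=\frac{\kappa u_0-\mu}{\kappa-q}\in(0,u_0).
\]
Condition (ii) holds. Assumption~\ref{ass} holds with $k=z_0$, because $\chi(z_0+)=0$ (see Appendix A.5). Let $a\le y\le b\wedge u_0$ and $\xi(y)>0$. Integrating \eqref{xieq} by parts gives the draw-down curve in terms of its depth $d=y-\xi(y)$:
\[
\xi(y)=z_0-\frac{1}{W(d)}\int_0^dW(r)\dd r .
\]
\end{example}

\section{Numerical illustration}

Consider Example~\ref{ex1} with the Brownian parameters of Wang and Zhang (2019): $\mu=0.03$, $\sigma=0.4$ and $q=0.01$. Put $\Xi=\sqrt{\mu^2+2q\sigma^2}/\sigma^2$. Then
\[
\gamma^*(y)=1+\frac{\mu y}{\sigma^2}-\Xi y\coth(\Xi y),\qquad b=\frac1\Xi\log\frac{\Xi+\mu/\sigma^2}{\Xi-\mu/\sigma^2}\approx2.54 .
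\]
For these parameters $I<1$, so there is no tax holiday. The rates are
\[
\begin{array}{c|ccccc}
y&0.5&1&1.5&2&b\\\hline
\gamma^*(y)&0.080&0.135&0.164&0.170&0.153
\end{array}
\]
The tax is progressive at low surplus, peaks near $17\%$, and then falls slightly. These rates are determined by the risk process and the exit option, without any bounds $\gamma_1,\gamma_2$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{dynkin}}

Let $\mathcal A$ be the generator of $X$. If $\phi$ is smooth and vanishes on a left half-line, then
\[
(\mathcal A-q)(W*\phi)=\phi .
\]
For compactly supported $\phi$ this follows by taking Laplace transforms. The general case follows by truncation, since both sides at $u$ depend only on $\phi$ restricted to $(-\infty,u+1]$.

Let $\varphi_\epsilon$ be a smooth probability density supported in $(-\epsilon,0)$, and put $F_\epsilon=F*\varphi_\epsilon$. Then
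\begin{equation}\label{moll}
(\mathcal A-q)F_\epsilon=(g\ind_{[z,\infty)})*\varphi_\epsilon\quad\text{on }(0,\infty).
\end{equation}
Let $\zeta_\delta=\zeta\wedge\inf\{t:U_t<\delta\}$. Apply It\^o's formula to $\e^{-qt}F_\epsilon(U_t)$ up to $\zeta_\delta$, splitting each jump of $U$ into the jump of $X$ followed by the jump of $L$. Since $F_\epsilon$ and its first two derivatives are bounded on $(-\infty,N]$, the local martingale term is bounded in $L^2$. This gives \eqref{dyn} for $F_\epsilon$ at $\zeta_\delta$, with \eqref{moll} as the integrand of the time integral.

As $\epsilon\downarrow0$, $F_\epsilon\to F$ boundedly on $(-\infty,N]$, because $F$ is right-continuous. The functions $F'$ and $g\ind_{[z,\infty)}$ are right-continuous and locally bounded on $(0,\infty)$. Their mollifications therefore converge boundedly on $[\delta,N]$. The contribution of a jump of $L$ at $\zeta_\delta$ is a difference of two values of $F_\epsilon$, so it converges too. Hence \eqref{dyn} holds for $F$ at $\zeta_\delta$.

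As $\delta\downarrow0$, we have $\zeta_\delta\uparrow\zeta$. On $\{\zeta<\infty\}$ there are two possibilities. Either $\zeta_\delta=\zeta$ eventually, or $\zeta=\tau$ and $0<U_{\zeta_\delta}\to0$. In the second case $U_\tau=0$ almost surely, by the quasi-left-continuity of $X$. So the left side of \eqref{dyn} converges by bounded convergence. The terms on the right converge by monotone or dominated convergence. One of them has a finite limit by hypothesis, and hence so does the other. \qed

\subsection{Proof of Lemma~\ref{barrier}}

Let $y\in B$, $G=G_{\chi(y)}$ and $0<\epsilon<y-z_0$. Start $X$ at $y$, take $L=\bar X-y$, and close at $\tau=\inf\{t:U_t<y-\epsilon\}$. Put $M=\E\int_0^\tau\e^{-qt}\dd t>0$. Since $G'(y)=0$, Lemma~\ref{dynkin} gives
\[
\E\int_0^\tau\e^{-qt}f(U_t)\dd t=qMG(y)+\E\big[\e^{-q\tau}(G(y)-G(U_\tau))\big].
\]
A claim of size $r>\epsilon$ at a time $t\le\tau$ forces $t=\tau$ and $U_\tau\le y-r$. By \eqref{mono} and the compensation formula, the last expectation is therefore at least $M\int_{(\epsilon,\infty)}(G(y)-G(y-r))\Pi(\dd r)$. The left side is at most $M\max_{[y-\epsilon,y]}f$. Dividing by $M$ and letting $\epsilon\downarrow0$, we get
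\[
f(y)\ge qG(y)+\int_{(0,\infty)}(G(y)-G(y-r))\Pi(\dd r)>0 .
\]
By Fubini's theorem this is \eqref{maxpr}.

Since $f\le\alpha$ and $\alpha(u)\to-\infty$, the set $B$ is bounded. By Assumption~\ref{ass}, $\bar\chi$ is finite. It increases only on $B$, so it is eventually constant. As $\bar\chi(k+)<\sup\chi$, a smallest maximizer $b$ exists and $b>k$.

Finally, $\alpha$ is decreasing and $\alpha(b)\ge f(b)>0$, so $\alpha>0$ on $(0,b]$. Differentiate \eqref{uplus} and subtract $\nu(u)$ times \eqref{uplus}. This gives
\[
1-u\nu(u)=W(0)\alpha(u)+\int_0^u\big(\nu(u-r)-\nu(u)\big)W(u-r)\alpha(r)\dd r .
\]
For $u\le b$ both terms are non-negative. One of them is positive, because $W(0)>0$ or $\nu(0+)=\infty$. \qed

\subsection{Proof of Proposition~\ref{verif}}

Fix $N>b$ and a partition $a=y_0<\dots<y_n=b$. Put $y_{n+1}=N$, $\theta_i=\bar\chi(y_i)$ and $t_i=\tau\wedge\tau^+_{y_i}$. Note that $\theta_{n+1}=\theta_n$. Let $\Theta^n_t=\theta_0$ when $\bar U_t\le a$, and $\Theta^n_t=\theta_i$ when $y_{i-1}<\bar U_t\le y_i$. Thus $\Theta^n=\theta_i$ on $(t_{i-1},t_i]$.

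By \eqref{G1}, \eqref{mono} and Proposition~\ref{account}, Lemma~\ref{dynkin} applies to $G_{\theta_i}$ up to $t_i$. For $i=0$ use it at $t_0$. For $i\ge1$ use it at $t_i$ and at $t_{i-1}$, and subtract. The difference of the left sides is
\[
p(y_i)G_{\theta_i}(y_i)-p(y_{i-1})G_{\theta_i}(y_{i-1})+\E\big[\e^{-q\tau}G_{\theta_i}(U_\tau);\,y_{i-1}<\bar U_\tau\le y_i\big].
\]
Sum over $i$ and use \eqref{G2}. With $\zeta=\tau\wedge\tau_N^+$, the result is
\begin{align*}
&\E\int_0^\zeta\e^{-qt}f(U_t)\ind_{\{U_t\ge z(\Theta^n_t)\}}\dd t+\E\int_{[0,\zeta]}\e^{-qt}G'_{\Theta^n_t}(U)\circ\dd L_t\\
&\qquad+\E\big[\e^{-q\tau}G_{\Theta^n_\tau}(U_\tau);\bar U_\tau\le N\big]+p(N)G_{\chi(b)}(N)\\
&=G_{\bar\chi(a)}(x)+\sum_{i=1}^np(y_{i-1})\int_{\theta_{i-1}}^{\theta_i}W(y_{i-1}-z(\vartheta))\dd\vartheta .
\end{align*}

Now refine the partition so that its mesh tends to zero. Then $\Theta^n_t\downarrow\Theta_t$. The functions $\ind_{\{u\ge z(\theta)\}}$, $G_\theta'(u)$ and $G_\theta(u)$ are non-decreasing and right-continuous in $\theta$. By dominated convergence we may therefore replace $\Theta^n$ by $\Theta$ on the left. Since $p$ is monotone and $\bar\chi$ is continuous, the sum on the right tends to
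\[
\int_a^bp(y)W(y-\xi(y))\dd\bar\chi(y)=\int_a^bp(y)\ell(y)(-\dd I(y))=I(a)w_\pi-\Delta_4 .
\]
The term $p(N)G_{\chi(b)}(N)$ is non-negative, and it vanishes for large $N$ if $U$ is bounded above. Drop it and let $N\to\infty$. Since $f<0$ below $\xi(\bar U)$, we obtain
\[
\E\int_0^\tau\e^{-qt}f(U_t)\dd t+\Delta_1+\Delta_2+\Delta_3\le G_{\bar\chi(a)}(x)+I(a)w_\pi-\Delta_4,
\]
with equality in the bounded case. Proposition~\ref{account} and \eqref{cand} now give the claim. \qed

\subsection{Proof of uniqueness in Theorem~\ref{thm2}}

Let $x<b$, so that $a<b$, and let $\pi$ be optimal. By Theorem~\ref{thm1} and Proposition~\ref{verif}, all five losses of $\pi$ vanish. The statements below hold almost surely and concern the period in which $\bar U<b$.

\emph{Step 1: closure, and the times of payment.} From $\Delta_1=0$ and right-continuity, $U_t\ge\xi(\bar U_t)$ for $t<\tau$. From $\Delta_2=0$ and \eqref{mono}, $U_\tau\le\xi(\bar U_\tau)$ if $\tau<\infty$. Hence $\tau_\xi\le\tau$, where $\tau_\xi$ is defined by \eqref{closure} for the surplus of $\pi$.

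Since $\chi$ is strictly increasing, $G'_{\Theta_t}>0$ on $(\xi(\bar U_t),\bar U_t\vee a)$. So $\Delta_3=0$ implies that $L$ has no jumps, and that before $\tau_\xi$ it grows only when $U=\bar U\ge a$. By the observation after \eqref{dd}, the surplus is strictly below $\xi(\bar U)$ at $\tau_\xi$, or would be immediately afterwards. Hence $\tau=\tau_\xi$.

The continuous non-decreasing process $\bar U+L$ starts at $x$, dominates $X$, and grows only when it equals $X$. By Skorokhod's lemma,
\begin{equation}\label{skor}
\bar U+L=\bar X,\qquad \bar U-U=\bar X-X .
\end{equation}

\emph{Step 2: the owners' return at a record.} The measure $-\dd I$ has full support in $[a,b]$. So $\Delta_4=0$ gives $p(y)\ell(y)=w_\pi$ for $y$ in a countable dense set $\mathcal D\subset(a,b)$. Put $Z=\int_{[0,\tau]}\e^{-qt}\dd D_t$ and let $y\in\mathcal D$. By \eqref{part}, the dividends paid after $\tau_y^+$ are already worth at least $w_\pi$. Hence no other dividends are paid, and
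\[
\E[Z\mid\mathcal F_{\tau_y^+}]=\e^{-q\tau_y^+}\ell(y).
\]
Fix $y_1\in\mathcal D$. For any stopping time $\zeta\le\tau^+_{y_1}$,
\begin{equation}\label{sandwich}
\e^{-q\zeta}\ell(U_\zeta)\ind_{\{\zeta<\tau\}}\le\E[Z\mid\mathcal F_\zeta]\le\e^{-q\zeta}\ell(\bar U_\zeta\vee a)\ind_{\{\zeta<\tau\}} .
\end{equation}
The first inequality is \eqref{part}. For the second, note that $Z=0$ on $\{\zeta\ge\tau\}$. On $\{\zeta<\tau,\ \bar U_\zeta<y\}$ with $y\in\mathcal D$, we have $\zeta\le\tau_y^+$, and so $\E[Z\mid\mathcal F_\zeta]\le\e^{-q\zeta}\ell(y)$. Now take the infimum over such $y$.

\emph{Step 3: the rate.} Put $\tilde Y_s=\bar U_{\eta_s\wedge\tau}\wedge y_1$ and $s_1=\inf\{s:\tilde Y_s=y_1\}$. By \eqref{skor}, $\tilde Y$ is non-decreasing and $1$-Lipschitz. It is adapted to $\mathcal G_s=\mathcal F_{\eta_s}$. Define
\[
J_s=\e^{-q\eta_s}\,\ind\big\{\bar X_t-X_t<\tilde Y_{S_t}-\xi(\tilde Y_{S_t})\text{ for all }t\le\eta_s\big\}.
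\]
For $s\le s_1$ the event in the indicator is $\{\eta_s<\tau\}$. By Step 1, $\tilde Y_s=x+s$ for $s\le a-x$, as long as $J_s>0$. At $\zeta=\eta_{s\wedge s_1}$ with $s\ge a-x$, the two bounds in \eqref{sandwich} agree. Therefore
\begin{equation}\label{mart}
J_{s\wedge s_1}\,\ell(\tilde Y_{s\wedge s_1}),\quad s\ge a-x,\quad\text{is a }(\mathcal G_s)\text{-martingale}.
\end{equation}

Over $[s,s+\epsilon]$, the permitted depth $\tilde Y-\xi(\tilde Y)$ changes by at most a deterministic amount that tends to zero with $\epsilon$. Compare with constant depths on either side, and apply the strong Markov property and \eqref{dd}. This gives
\[
\E[J_{s+\epsilon}\mid\mathcal G_s]=J_s\big(1-\epsilon\,\nu_\xi(\tilde Y_s)+o(\epsilon)\big),
\]
where the error is uniform in $s$ and in the sample point. Summing over fine partitions shows that $J_s+\int_0^sJ_r\nu_\xi(\tilde Y_r)\dd r$ is a martingale. By \eqref{mart} and integration by parts,
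\[
\int_{a-x}^{s\wedge s_1}J_r\Big(\dd\ell(\tilde Y_r)-\ell(\tilde Y_r)\nu_\xi(\tilde Y_r)\dd r\Big)
\]
is then a continuous martingale of finite variation, so it vanishes. Thus, until closure,
\[
\tilde Y'_s=(\tilde Y_s-k)\,\nu_\xi(\tilde Y_s)\quad\text{for }a-x<s<s_1,\qquad \tilde Y_{a-x}=a .
\]
The right side is a positive continuous function of $\tilde Y_s$, so separation of variables gives $\tilde Y=Y$ on this range. By \eqref{skor} and Step 2, the tax, dividends and closure time are those of $\pi^*$ until $\bar U$ reaches $y_1$. Let $y_1\uparrow b$ in $\mathcal D$. \qed

\subsection{Proof of Theorem~\ref{thm3}}

\emph{Step 1: the limit of $\chi$ at $z_0$.} If $z_0>0$, then for every $\theta>0$ the function $G'_\theta$ is positive and continuous at $z_0$. Hence $\chi(z_0+)=0$. If $z_0=0$, then for small $y$, by $f\le\alpha$ and the derivative of \eqref{uplus},
\[
\chi(y)=\frac{W(0)f(y)+\int_0^yW'(y-r)f(r)\dd r}{W'(y)}\le\frac1{W'(y)}-\frac{\sigma^2}2 .
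\]
By \eqref{W0}, $\chi(0+)=0$ unless $\sigma=0$ and $\Pi$ is finite. In that exceptional case $f(0+)$ exists under (i) or (ii), and
\begin{equation}\label{edge}
f(0+)=(q+\Pi_1(0+))\,W(0)\,\chi(0+).
\end{equation}
Extend $\chi$ continuously to $z_0$.

Call $y\ge z_0$ a \emph{peak} if $\chi\le\chi(y)$ on $[z_0,y+\epsilon)$ for some $\epsilon>0$. We show that every peak is a global maximizer. Since $\chi>0$ just above $z_0$, the point $z_0$ can be a peak only in the exceptional case.

\emph{Step 2: a representation beyond a peak.} Let $y$ be a peak and $G=G_{\chi(y)}$, so that $G'(y+)=0$. For $u>y$ define
\[
j(u)=f(u)-\int_{[0,y]}\big(q+\Pi_1(u-r)\big)G(\dd r).
\]
By \eqref{maxpr}, or by \eqref{edge} if $y=0$, the limit $j(y+)$ exists and lies in $[0,\infty)$. We claim that
\begin{equation}\label{rep}
G(u)-G(y)=-\int_y^uW(u-r)j(r)\dd r,\qquad u\ge y .
\end{equation}

Put $H(u)=G(u)-G(u\wedge y)+\int_y^\infty W(u-r)j(r)\dd r$. This function is continuous and vanishes on $(-\infty,y]$. A direct computation gives $(\mathcal A-q)G(\cdot\wedge y)=j-f$ on $(y,\infty)$. Together with \eqref{moll}, this shows that $(\mathcal A-q)(H*\varphi_\epsilon)=0$ on $(y,\infty)$.

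Apply Dynkin's formula to $X$ until it leaves $[y+\delta,N]$, and let $\epsilon\downarrow0$ and then $\delta\downarrow0$. By \eqref{exit}, $H$ is a constant multiple of $W(\cdot-y)$ on $(y,N)$. On the other hand, $G'(y+)=0$, $j$ is bounded near $y$, and $r/W(r)$ is bounded near zero by Lemma~\ref{barrier}. So $H(u)=o(W(u-y))$ as $u\downarrow y$. The constant is therefore zero, which proves \eqref{rep}.

\emph{Step 3: $j$ is non-positive.} Under (ii), $j$ is concave. Under (i),
\[
\frac{j'(u)}{\Pi_1(u)}=\kappa_1-1-\frac q{\Pi_1(u)}+\kappa_0\frac{-\Pi_1'(u)}{\Pi_1(u)}+\int_{[0,y]}\frac{-\Pi_1'(u-r)}{\Pi_1(u-r)}\cdot\frac{\Pi_1(u-r)}{\Pi_1(u)}\,G(\dd r).
\]
Because $\Pi_1$ is non-increasing and log-convex, each term is non-increasing in $u$. So in both cases, if $j'(u)>0$ at some $u>y$, then $j'>0$ on all of $(y,u)$.

Since $y$ is a peak, $G$ is non-decreasing just to the right of $y$. By \eqref{rep}, $j$ cannot be positive throughout a right neighbourhood of $y$. As $j(y+)\ge0$, it follows that $j(y+)=0$ and $j'\le0$ on $(y,\infty)$. Hence $j\le0$. Now \eqref{rep} gives $G'\ge0$ on $(y,\infty)$, so $\chi\le\chi(y)$ everywhere. In particular, no peak lies below $b$.

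Suppose that $\chi(y_1)\ge\chi(y_2)$ for some $z_0<y_1<y_2\le b$. Then the maximum of $\chi$ on $[z_0,y_2]$ is attained at a point below $y_2$. That point is a peak below $b$, which is impossible. So $\chi$ is strictly increasing on $(z_0,b]$.

\emph{Step 4: the case $x>b$.} The point $b$ is a peak. Take $G$ and $j$ as above with $y=b$, and put $j=0$ on $(0,b]$. By \eqref{rep}, $\tilde G=G(\cdot\wedge b)$ is the difference of two functions to which Lemma~\ref{dynkin} applies. So for any admissible policy, \eqref{dyn} holds for $\tilde G$, with the integrand
\[
-f(U)\ind_{\{U\ge z(\chi(b))\}}+j(U)\le-f(U)
\]
in the time integral. The function $\tilde G$ is non-negative and non-decreasing. Letting $N\to\infty$, we obtain $\E\int_0^\tau\e^{-qt}f(U_t)\dd t\le G(b)$. By Proposition~\ref{account} and $w_\pi\ge\ell(x)$,
\[
R_\pi\le x+G(b)-\ell(x)=V(b)+(1-\rho)(x-b).
\]
The stated policy attains this bound. It is admissible because $\pi^*$ is admissible from $b$, and because the owners' return is $\rho(x-b)+\ell(b)=\ell(x)$. \qed

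\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Albrecher, H. and Hipp, C. (2007). Lundberg's risk process with tax. \emph{Bl\"atter der DGVFM} 28, 13--28.
\item Albrecher, H., Renaud, J.-F. and Zhou, X. (2008). A L\'evy insurance risk process with tax. \emph{J. Appl. Probab.} 45, 363--375.
\item Albuquerque, R. and Hopenhayn, H. (2004). Optimal lending contracts and firm dynamics. \emph{Rev. Econ. Stud.} 71, 285--315.
\item Al Ghanim, D., Loeffen, R. and Watson, A. R. (2024). Stochastic optimal control of L\'evy tax processes with bailouts. arXiv:2408.16385.
\item Avram, F. and Goreac, D. (2019). A Pontryaghin maximum principle approach for the optimization of dividends/consumption of spectrally negative Markov processes, until a generalized draw-down time. arXiv:1812.08438.
\item Avram, F., Palmowski, Z. and Pistorius, M. (2015). On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. \emph{Ann. Appl. Probab.} 25, 1868--1935.
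\item Avram, F., Vu, N. L. and Zhou, X. (2017). On taxed spectrally negative L\'evy processes with draw-down stopping. \emph{Insurance Math. Econom.} 76, 69--74.
\item D\'avila, E. and H\'ebert, B. (2023). Optimal corporate taxation under financial frictions. \emph{Rev. Econ. Stud.} 90. doi:10.1093/restud/rdac068.
\item Ekstr\"om, E., Milazzo, A. and Olofsson, M. (2022). The de Finetti problem with unknown competition. arXiv:2204.07016.
\item Grochulski, B. and Zhang, Y. (2011). Optimal risk sharing and borrowing constraints in a continuous-time model with limited commitment. \emph{J. Econ. Theory} 146, 2356--2388.
\item Kuznetsov, A., Kyprianou, A. E. and Rivero, V. (2012). The theory of scale functions for spectrally negative L\'evy processes. In \emph{L\'evy Matters II}, Springer, 97--186.
\item Kyprianou, A. E. and Zhou, X. (2009). General tax structures and the L\'evy insurance risk model. \emph{J. Appl. Probab.} 46, 1146--1156.
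\item Li, B., Vu, N. L. and Zhou, X. (2019). Exit problems for general draw-down times of spectrally negative L\'evy processes. \emph{J. Appl. Probab.} 56, 441--457.
\item Loeffen, R. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.} 46, 98--108.
\item Marcet, A. and Marimon, R. (2019). Recursive contracts. \emph{Econometrica} 87, 1589--1631.
\item Miao, J. and Zhang, Y. (2015). A duality approach to continuous-time contracting problems with limited commitment. \emph{J. Econ. Theory} 159, 929--988.
\item Thomas, J. and Worrall, T. (1994). Foreign direct investment and the risk of expropriation. \emph{Rev. Econ. Stud.} 61, 81--108.
\item Wang, W. and Hu, Y. (2012). Optimal loss-carry-forward taxation for the L\'evy risk model. \emph{Insurance Math. Econom.} 50, 121--130.
\item Wang, W. and Zhang, Z. (2019). Optimal loss-carry-forward taxation for L\'evy risk processes stopped at general draw-down time. arXiv:1904.08029.
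\item Wang, W. and Zhou, X. (2018). General drawdown-based de Finetti optimization for spectrally negative L\'evy risk processes. \emph{J. Appl. Probab.} 55, 513--542.
\item Xu, R., Li, B., Xu, X. and Palmowski, Z. (2026). Optimal dividends and voluntary liquidation under Omega-type regulatory termination. arXiv:2611.11196.
\end{list}

\end{document}
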